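# AVERAGED REFLECTION IN CONSTRAINED ADAPTIVE FILTERS: LEAST SQUARES ACCURACY UNDER MIXING, AND A STATISTICAL DIMENSION LAW FOR INDEPENDENT GAUSSIAN INPUTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An adaptive filter is usually kept in a convex set $H\subset R^r$ by projecting each iterate. We show that this can waste the information in the constraint. We then analyze an algorithm with the same order of cost, in which the *average* of the reflection terms is kept normal to $H$ at the *average* of the iterates.

For bounded mixing data with nonsingular input covariance, and suitable gains, its output agrees to first order with the constrained least squares estimate. This holds for every closed convex $H$, without strict complementarity. The result extends to smooth, strongly monotone stochastic approximation problems which can be sampled outside $H$.

For independent Gaussian inputs, we prove an error bound in which the filter length $r$ is replaced by the statistical dimension $\delta$ of a tangent cone of $H$. Suppose in addition that the inputs are white with unit variance, $H$ is a cone with vertex at the true weights, $\delta^2\gg r$, and the averaging gain $\mu$ is small relative to the gain $\varepsilon$. Then the bound is asymptotically exact: the stability limit is $\varepsilon\delta=2$, and below it the misadjustment is $\mu\delta/(2-\varepsilon\delta)$.

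## 1. Introduction.

Let $\Pi_H$ be the Euclidean projection onto a nonempty closed convex set $H\subset R^r$. The usual constrained adaptive filter is

$$X_{n+1}=\Pi_H[X_n-\varepsilon\gamma_n(X_n)],\qquad \gamma_n(x)=Y_n(Y_n'x-\psi_n).\tag{1.1}$$

For a box $H$, Kushner and Shwartz [1] proved that (1.1) settles near the Kuhn-Tucker point when $\varepsilon$ is small. They studied normalized errors only for the unconstrained filter. A constraint can make a least squares estimate far more accurate, so one would like to know whether a recursion as cheap as (1.1) can profit from it to the same extent.

In (1.1), the iterate is corrected by a reflection term which is normal to $H$ at the new iterate. We impose this relation on the averages instead. Set $X_0=Q_0=x_0\in H$, $\Lambda_0=0$, and

$$\begin{aligned}Q_{n+1}&=Q_n-\varepsilon_n[\gamma_n(Q_n)+W_n],\\ X_{n+1}&=(1-\mu_n)X_n+\mu_nQ_{n+1},\\ \Lambda_{n+1}&=(1-\mu_n)\Lambda_n+\mu_nW_n,\end{aligned}\tag{1.2}$$

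where $0<\mu_n\le1$. The term $W_n$ is chosen so that $X_{n+1}\in H$ and $\Lambda_{n+1}$ is an outward normal to $H$ at $X_{n+1}$. There is exactly one such choice, and it takes one projection:

$$P_n=(1-\mu_n)(X_n+\varepsilon_n\Lambda_n)+\mu_n(Q_n-\varepsilon_n\gamma_n(Q_n)),\qquad X_{n+1}=\Pi_HP_n,\qquad \varepsilon_n\Lambda_{n+1}=P_n-X_{n+1}.$$

The remaining work and the storage are $O(r)$. The output is $X_n$. For $\mu_n=1$ we recover (1.1), and for $H=R^r$ we recover iterate averaging [2].

Section 2 collects definitions. Section 3 shows what (1.1) loses. In Section 4, (1.2) is compared with constrained least squares under a mixing condition. Sections 5 and 6 give the bound in terms of the statistical dimension, and Section 7 shows that it is exact for white inputs and sufficiently large cones. Sections 5 to 7 assume independent Gaussian input vectors, so they do not cover tapped delay lines.

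## 2. Background and Definitions.

**Related recursions.** With constant gains, (1.2) can be put in the form (6.2) below. Without the projection, that form is a constant gain version of the schemes of Bather [3] and Arnold et al. [4]. For least squares it coincides with the recursive gradient estimators of [5], [6], and a proximal version is studied in [7]. Thus the constant gain recursion itself is not claimed as new. The contributions here are the formulation (1.2) and the theorems.

**Normals.** Let $\mathcal N(x)=\{v: v'(y-x)\le0\text{ for all }y\in H\}$ for $x\in H$. Then

$$(v-w)'(x-y)\ge0\quad\text{for } v\in\mathcal N(x),\ w\in\mathcal N(y).\tag{2.1}$$

**An identity for averages.** If $y_1=(1-\mu)y_0+\mu y$ and $z_1=(1-\mu)z_0+\mu z$, then, in any inner product,

$$\mu\,y'z=y_1'z_1-(1-\mu)y_0'z_0+\frac{1-\mu}{\mu}(y_1-y_0)'(z_1-z_0).\tag{2.2}$$

Combining (2.1) with (2.2) is an instance of the multiplier idea of Zames and Falb [8].

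**The Gaussian model.** In this model the $Y_n$ are independent $N(0,R)$ vectors with $0<R\le I$, and $\psi_n=Y_n'\theta+e_n$. The $e_n$ are i.i.d. and independent of the inputs, with mean zero and variance $\sigma^2$. We allow $\theta\notin H$.

Write $|x|_R^2=x'Rx$. The mean square error is $F(x)=\sigma^2+|x-\theta|_R^2$. Let $x^*$ minimize $F$ on $H$, and put $F^*=F(x^*)$. Then $F(x)-F^*\ge|x-x^*|_R^2$ on $H$. The steady state excess error is

$$J=\limsup_{N}\frac1N\sum_{n=1}^N\big(EF(X_n)-F^*\big),$$

and $J/F^*$ is the misadjustment.

**Statistical dimension.** For $u\in H$, let $T_u$ be the closed convex cone generated by $R^{1/2}(H-u)$. With $G$ standard normal in $R^r$, define, as in [9],

$$f_u(z)=\max\{z'y:\ y\in T_u,\ |y|\le1\}=|\Pi_{T_u}z|,\qquad \delta(u)=Ef_u(G)^2\le r .$$

For example, if $R=I$ and $u$ is a boundary point of an $\ell_1$ ball with $s$ nonzero entries, then $\delta(u)=O(s\log(2r/s))$ [10].

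We use Gaussian concentration [11]: if $h$ has Lipschitz constant $L$, then $\operatorname{var}h(G)\le L^2$ and $P\{|h(G)-Eh(G)|>z\}\le2e^{-z^2/2L^2}$.

**Notation.** $\mathcal F_n$ contains the data before time $n$, $E_n$ is the corresponding conditional expectation, and $\|\cdot\|_p$ is the $L^p$ norm. The constant $C$ can differ from line to line.

## 3. The Projection Algorithm.

**Theorem 1.** *(a) In the Gaussian model, let $H-\theta$ be any closed convex cone with nonempty interior. For (1.1), with $r$ fixed and $\varepsilon\to0$,*

$$J=\tfrac12\varepsilon\sigma^2\operatorname{tr}R+o(\varepsilon).$$

*(b) Let $H$ be the unit $\ell_1$ ball, and fix any sequence $\{Y_n\}$. Let $\theta^j$ be the $j$th coordinate vector. For each $j$, let $X^j_0=0$ and $X^j_{n+1}=\Pi_H(X^j_n+s^j_nY_n)$, with arbitrary scalars $s_n^j$. Then*

$$\frac1r\sum_{j=1}^r|X^j_n-\theta^j|\ge1-\frac{2n(1+\log r)}{r}.$$

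**Remark.** Part (a) is the unconstrained formula, however narrow the cone. For orthants it is also suggested by the reflected diffusion limits of [12]. By (b), no choice of gains identifies an unknown $\theta^j$ in $o(r/\log r)$ steps. We will see that (1.2) needs only $O(\log r)$ steps for noiseless white Gaussian data.

**Proof.** (a) Put $D_n=X_n-\theta$ and $\gamma_n=\gamma_n(X_n)$, and write $D_{n+1}+\varepsilon W_n=D_n-\varepsilon\gamma_n$. Then $W_n$ is in the polar cone, $W_n'D_{n+1}=0$, and $|W_n|\le|\gamma_n|$. Hence

$$E|D_{n+1}|^2-E|D_n|^2=-2\varepsilon E|D_n|_R^2+\varepsilon^2\big(E|\gamma_n|^2-E|W_n|^2\big).\tag{3.1}$$

Since $E|\gamma_n|^2=\sigma^2\operatorname{tr}R+O(E|D_n|^2)$, we get $\limsup_nE|D_n|^2=O(\varepsilon)$.

The cone contains a unit ball with some center $v$, so $|W_n|\le-v'W_n$. Also $ED_{n+1}-ED_n=-\varepsilon(RED_n+EW_n)$. Therefore the long run average of $E|W_n|$ is $O(\sqrt\varepsilon)$. For each $k>0$,

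$$E|W_n|^2\le kE|W_n|+\|\gamma_n\|_2\big(\|(|Y_0e_0|-k)^+\|_2+C\|D_n\|_2\big).$$

Letting $\varepsilon\to0$ and then $k\to\infty$ shows that the long run average of $E|W_n|^2$ tends to zero. Now average (3.1).

(b) Let $x\in H$ and $x^+=\Pi_H(x+sY)$. For some $t\ge0$ we have $|x^+_j|=(|x_j+sY_j|-t)^+$ for all $j$. Put $v_j=(|sY_j|-t)^+$. Then $|x_j^+|\le|x_j|+v_j$ and $v_j\le|x^+_j|+|x_j|$, so $\sum_jv_j\le2$.

The $v_j$ are ordered like the $|Y_j|$. Hence $v_j\le2/k_j(Y)$, where $k_j(Y)$ is the rank of $|Y_j|$ in decreasing order, with ties broken by index. This bound does not involve $x$ or $s$. The $j$th entry of $X_n^j$ is therefore at most $\sum_{i<n}2/k_j(Y_i)$, and these numbers sum over $j$ to at most $2n(1+\log r)$. Q.E.D.

## 4. Behavior Near the Kuhn-Tucker Point.

In this section $\gamma_n(\cdot)$ is any $\mathcal F_{n+1}$-measurable random vector field on $R^r$, with mean field $g$. Let $x^*\in H$ satisfy $-g^*\in\mathcal N(x^*)$, where $g^*=g(x^*)$. Put $\xi_n=\gamma_n(x^*)-g^*$.

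Suppose that there are $\lambda>0$, $K\ge|x_0-x^*|$ and a matrix $A$ such that, for all $v$,

$$v'[g(x^*+v)-g^*]\ge\lambda|v|^2,\quad |g(x^*+v)-g^*|\le K|v|,\quad |g(x^*+v)-g^*-Av|\le K|v|^2.\tag{4.1}$$

Suppose also that there are $\mathcal F_n$-measurable functions $\chi_n(\cdot)$, with Lipschitz constant $K$ and $|\chi_n(x^*)|\le K$, such that for square integrable $\mathcal F_n$-measurable $x$,

$$E_n|\xi_n|^2\le K^2,\qquad E_n|\gamma_n(x)-\gamma_n(x^*)|^2\le K^2|x-x^*|^2,\tag{4.2}$$

$$E_n[\gamma_n(x)+\chi_{n+1}(x)]=g(x)+\chi_n(x).\tag{4.3}$$

For martingale difference noise, take $\chi_n=0$. For the adaptive filter, the conditions of [1, Theorem 3] suffice: the data are bounded, $R>0$, and

$$\sum_{j\ge n}\big(|E_nY_jY_j'-R|+|E_nY_j\psi_j-R\theta|\big)\ \text{ is uniformly bounded.}$$

In that case $g(x)=R(x-\theta)$ and $\chi_n(x)=\sum_{j\ge n}E_n[\gamma_j(x)-g(x)]$.

Fix $c>0$ and $\frac12<a<1$, and use the gains

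$$\mu_n=\max\{\mu,1/(n+1)\},\qquad \varepsilon_n=c\mu_n^a.\tag{4.4}$$

They are eventually constant if $\mu>0$, and decrease to zero if $\mu=0$. For $n\ge1$, define

$$\langle z_j\rangle_n=\sum_{j<n}w_jz_j,\qquad w_j=\mu_j\prod_{j<i<n}(1-\mu_i),\qquad \bar\xi_n=\langle\xi_j\rangle_n.$$

Since $v'Av\ge\lambda|v|^2$, there is a unique $\hat x_n\in H$ with

$$-[g^*+A(\hat x_n-x^*)+\bar\xi_n]\in\mathcal N(\hat x_n).\tag{4.5}$$

This is the batch estimating equation with the vector field linearized. The set $H$ is not approximated.

**Theorem 2.** *Assume (4.1) to (4.4). There are $\mu_*>0$ and $C$, depending only on $\lambda,K,a,c$, such that for $0\le\mu\le\mu_*$ and $n\ge1$, the algorithm (1.2) satisfies*

$$\|\hat x_n-x^*\|_2\le C\mu_n^{1/2},\qquad E|X_n-\hat x_n|\le C\big(\mu_n^{a}+\mu_n^{1-a/2}\big).\tag{4.6}$$

*For the adaptive filter with $r$ fixed, let $\hat\theta_n$ minimize $\langle(\psi_j-Y_j'x)^2\rangle_n$ over $H$. Then $(X_n-\hat\theta_n)/\sqrt{\mu_n}\to0$ in probability as $\mu_n\to0$.*

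**Remark.** For $\mu=0$ and $a=2/3$, the second bound is $Cn^{-2/3}$. Every limit law of $\sqrt n(\hat x_n-x^*)$, Gaussian or not, therefore passes to $X_n$.

Duchi and Ruan [13] and Davis, Drusvyatskiy and Jiang [14] obtain efficient recursive estimates under strict complementarity and a smooth active manifold. That excludes, for instance, nonnegative weights when some true weights are zero. Khamaru [15] gives instance dependent bounds for a variance reduced method, up to constant and logarithmic factors. Theorem 2 gives first order equivalence, uniformly in $H$.

Unlike methods which sample only in $H$, it needs $\gamma_n$ and (4.1) outside $H$. This is no restriction for the adaptive filter. For unconstrained limit laws under weaker dependence conditions, see [16].

**Proof.** We use a perturbed Liapunov function as in [1], and summation by parts as in [2].

*The weights.* The $w_j$ sum to one, since $\mu_0=1$. For $j\ge1$, the ratios $\mu_j/\mu_{j-1}$, $\varepsilon_j/\varepsilon_{j-1}$ and $w_{j-1}/w_j$ lie in $[1-\mu_j,1]$. So the $w_j$ are nondecreasing and at most $\mu_{n-1}\le2\mu_n$. Comparison with equal weights gives $\langle\mu_j^b\rangle_n\le C\mu_n^b$ for each fixed $b\in(0,1)$. Summation by parts gives

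$$\Big\langle\frac{z_j-z_{j+1}}{\varepsilon_j}\Big\rangle_n=\langle\kappa_jz_j\rangle_n-\frac{\mu_{n-1}}{\varepsilon_{n-1}}z_n,\qquad 0\le\kappa_j\le\frac{2\mu_j}{\varepsilon_j}.\tag{4.7}$$

The same statement holds with every $\varepsilon_j$ replaced by $1$.

*Stability.* Put

$$q_j=Q_j-x^*,\quad D_j=X_j-x^*,\quad \tilde\gamma_j=\gamma_j(Q_j)-g^*,\quad \tilde W_j=W_j+g^*,\quad \omega_j=(\Lambda_j+g^*)'D_j.$$

By (2.1), $\omega_j\ge0$. By (2.1) and (2.2),

$$\mu_j\tilde W_j'q_{j+1}\ge\omega_{j+1}-(1-\mu_j)\omega_j,\qquad\text{and hence}\qquad\langle\tilde W_j'q_{j+1}\rangle_n\ge0.\tag{4.8}$$

This inequality takes the place of the nonexpansiveness of $\Pi_H$. From (1.2),

$$|q_{j+1}|^2+2\varepsilon_j\tilde W_j'q_{j+1}+\varepsilon_j^2|\tilde W_j|^2=|q_j|^2-2\varepsilon_jq_j'\tilde\gamma_j+\varepsilon_j^2|\tilde\gamma_j|^2.\tag{4.9}$$

Let $b_j=E|q_j|^2$ and $y_j=|q_{j+1}-q_j|/\varepsilon_j$. Then $E|\tilde\gamma_j|^2\le C(1+b_j)$ and $|\tilde W_j|^2\ge\frac12y_j^2-|\tilde\gamma_j|^2$. Induction with (4.8) and (4.9) bounds $b_j$, $E\omega_{j+1}$ and $Ey_j^2$, for each fixed $j$, by constants which do not depend on $H$ or $\mu$.

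Let $\pi_j=q_j'\chi_j(Q_j)$. Then

$$|\pi_{j+1}-q_j'\chi_{j+1}(Q_j)|\le K\varepsilon_jy_j(1+2|q_j|+\varepsilon_jy_j).$$

Use this with (4.1) and (4.3) to bound $Eq_j'\tilde\gamma_j$ from below. Then (4.9) yields

$$2E\tilde W_j'q_{j+1}+2\lambda b_j+(\tfrac14-2K\varepsilon_j)\varepsilon_jEy_j^2\le\frac{b_j-b_{j+1}}{\varepsilon_j}-2E(\pi_j-\pi_{j+1})+C\varepsilon_j(1+b_j).$$

Apply $\langle\cdot\rangle_n$. By (4.7) and $E|\pi_j|\le C(1+b_j)$, the right side becomes at most

$$C\varepsilon_n+C\big\langle(\varepsilon_j+\mu_j/\varepsilon_j)b_j\big\rangle_n-\mu_{n-1}(\varepsilon_{n-1}^{-1}-C)b_n.$$

Choose $n_0$ and $\mu_*$ so that $\varepsilon_j$ and $\mu_j/\varepsilon_j$ are small for $j\ge n_0$. The corresponding terms are absorbed on the left, and the terms with $j<n_0$ contribute at most $C\mu_n$. By (4.8), for all $n\ge1$,

$$\langle b_j\rangle_n+\langle\varepsilon_jEy_j^2\rangle_n+\mu_nb_n/\varepsilon_n\le C\varepsilon_n.\tag{4.10}$$

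The Schwarz inequality and $D_n=\langle q_{j+1}\rangle_n$ now give

$$\langle\|q_{j+1}-q_j\|_2\rangle_n\le C\varepsilon_n,\qquad\|D_n\|_2\le C\sqrt{\varepsilon_n}.\tag{4.11}$$

*The noise.* Put $\nu_j=\gamma_j(Q_j)-g(Q_j)-\xi_j$ and $\tilde\chi_j=\chi_j(Q_j)-\chi_j(x^*)$. By (4.1) to (4.3),

$$\nu_j=m_j+(\tilde\chi_j-\tilde\chi_{j+1})+[\chi_{j+1}(Q_{j+1})-\chi_{j+1}(Q_j)],$$

where $E_jm_j=0$ and $E|m_j|^2\le Cb_j$. Thus $\|\langle m_j\rangle_n\|_2^2\le C\mu_n\varepsilon_n$. Treating the other two terms by (4.7), (4.10) and (4.11), we get $\|\langle\nu_j\rangle_n\|_2\le C\varepsilon_n$.

Likewise, $\xi_j$ is a martingale difference with bounded variance, plus $\chi_j(x^*)-\chi_{j+1}(x^*)$. Hence $\|\bar\xi_n\|_2\le C\sqrt{\mu_n}$. By (2.1), $|\hat x_n-x^*|\le|\bar\xi_n|/\lambda$, which proves the first bound in (4.6).

Fix $m\ge1$ and let $l=\lfloor1/(2\mu_m)\rfloor$. For $m-l\le n\le m$ we have $\mu_m\le\mu_n\le2\mu_m$. Since $\bar\xi_m-\bar\xi_n=\sum_{j=n}^{m-1}\mu_j(\xi_j-\bar\xi_j)$, the same decomposition gives

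$$\|\bar\xi_m-\bar\xi_n\|_2\le C\mu_m\sqrt{m-n},\qquad m-l<n\le m.\tag{4.12}$$

*Comparison.* Average the equation $(q_j-q_{j+1})/\varepsilon_j=\tilde\gamma_j+\tilde W_j$. Use (4.7), $\langle W_j\rangle_n=\Lambda_n$, and $\mu_{n-1}q_n=X_n-X_{n-1}+\mu_{n-1}D_{n-1}$. The result is

$$\frac{X_n-X_{n-1}}{\varepsilon_{n-1}}+\Lambda_n+g^*+AD_n+\bar\xi_n=\mathcal E_n,$$

where

$$\mathcal E_n=\langle\kappa_jq_j\rangle_n-\frac{\mu_{n-1}}{\varepsilon_{n-1}}D_{n-1}-\langle\nu_j\rangle_n-\langle g(Q_j)-g^*-Aq_j\rangle_n+A\langle q_{j+1}-q_j\rangle_n.$$

The first two terms have $L^1$ norm at most $C\mu_n/\sqrt{\varepsilon_n}$; for the first, use the Schwarz inequality and $2-2a<1$. The other three have $L^1$ norm at most $C\varepsilon_n$.

Take the inner product with $X_n-\hat x_m$, and use (4.5) and (2.1):

$$(1+\lambda\varepsilon_{n-1})|X_n-\hat x_m|\le|X_{n-1}-\hat x_m|+\varepsilon_{n-1}\big(|\mathcal E_n|+|\bar\xi_m-\bar\xi_n|\big).$$

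Iterating over $m-l<n\le m$ and using (4.12),

$$E|X_m-\hat x_m|\le C(1+\lambda\varepsilon_m)^{-l}+C\sum_{k\ge0}\varepsilon_m(1+\lambda\varepsilon_m)^{-k}\Big(\varepsilon_m+\frac{\mu_m}{\sqrt{\varepsilon_m}}+\mu_m\sqrt k\Big).$$

The right side is at most $C(\varepsilon_m+\mu_m/\sqrt{\varepsilon_m})$, which proves (4.6).

For the adaptive filter, put $\bar R_n=\langle Y_jY_j'\rangle_n$. The martingale decomposition gives $\|\bar R_n-R\|_2=O(\sqrt{\mu_n})$. On the event $|\bar R_n-R|\le\lambda/2$, the minimizer $\hat\theta_n$ exists and solves (4.5) with $\bar R_n$ in place of $A=R$. On that event, (2.1) gives

$$|\hat\theta_n-\hat x_n|\le2\lambda^{-1}|\bar R_n-R|\,|\hat x_n-x^*|,$$

which is $O(\mu_n)$ in probability. Q.E.D.

## 5. The Gradient Noise in the Gaussian Model.

The size of the gradient noise depends on the past of the filter. A sum of such noise terms will be compared with a Wiener process at a stopping time. All constants in this section are absolute.

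**Lemma 1.** *Let $f\ge0$ be convex and positively homogeneous on $R^r$, with Lipschitz constant $1$, and put $m=Ef(G)$. Let $B(\cdot)$ be a standard Wiener process for some filtration, and $\tau$ a stopping time with $E\tau<\infty$. Then*

$$\|f(B(\tau))-m\sqrt\tau\|_2\le C\sqrt{\log(m+2)\,E\tau}.$$

**Proof.** Put $k=m+2$ and $\bar f(z)=f(z)+f(-z)$. Then $\bar f$ is a seminorm, $|f(y+z)-f(y)|\le\bar f(z)$, and $\|\bar f(G)\|_2\le2k$.

Let $t_j=(1+k^{-2})^j$ for all integers $j$. The event $\tau=0$ contributes nothing. Off it, let $\nu$ be the least $j$ with $t_j\ge\tau$. The quantity $t_\nu-\tau\le\tau/k^2$ is known at time $\tau$. By the strong Markov property, replacing $\tau$ by $t_\nu$ changes the norm to be estimated by at most $3\sqrt{E\tau}$.

For $i\ge0$, put $t_{j,i}=t_jk^{-2i}$ and $I_{j,i}=B(t_{j,i})-B(t_{j,i+1})$, so that $B(t_j)=\sum_iI_{j,i}$. Define

$$Z_{j,i}=|h_i(I_{j,i})-Eh_i(I_{j,i})|/\sqrt{t_{j,i}},\qquad h_0=f,\quad h_i=\bar f\ \text{ for } i\ge1.$$

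We have $|Ef(I_{j,0})-m\sqrt{t_j}|\le\sqrt{t_j}$ and $\sum_{i\ge1}E\bar f(I_{j,i})\le2\sqrt{t_j}$. Therefore

$$|f(B(t_j))-m\sqrt{t_j}|\le3\sqrt{t_j}+\sum_{i\ge0}\sqrt{t_{j,i}}\,Z_{j,i}.\tag{5.1}$$

By concentration, $E[Z_{j,i}^2;Z_{j,i}>z]\le Ce^{-z^2/16}$. The event $\{\nu=j\}$ is contained in $\{\tau>t_{j,i+1}\}$, which is independent of $Z_{j,i}$. Summing a geometric series gives $\sum_jt_{j,i}1_{\{\tau>t_{j,i+1}\}}\le2k^4\tau$. Hence, for each $z>0$,

$$E\,t_{\nu,i}Z_{\nu,i}^2\le\big(2z^2k^{-2i}+Ck^4e^{-z^2/16}\big)E\tau .$$

Take $z^2=16(i+4\log k)$. The square roots of the right sides sum over $i$ to at most $C\sqrt{E\tau\log k}$. Now use (5.1) with $j=\nu$. Q.E.D.

**Lemma 2.** *There is a constant $C_0\ge2$ with the following property. In the Gaussian model, let $Q_k$ be a square integrable function of the data before time $k$, and put $\phi_k=R(Q_k-\theta)-\gamma_k(Q_k)$. For constants $\alpha_k>0$, let*

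$$S=\sum_{k\le n}\alpha_k\phi_k,\qquad t=\sum_{k\le n}\alpha_k^2EF(Q_k).$$

*Then for each $u\in H$, with $\delta=\delta(u)$,*

$$\Big|\,\|f_u(R^{-1/2}S)\|_2-\sqrt{\delta t}\,\Big|\le C_0\sqrt{t\log(\delta+2)}.$$

**Proof.** Only distributions matter, so we construct the data conveniently. Take a Wiener process $B(\cdot)$, the noises $e_k$, standard normal scalars $z_k$, and a reserve of standard normal vectors, all independent. Put everything except $B(\cdot)$ in the initial $\sigma$-algebra of its filtration.

Suppose that the data before time $k$ have been constructed. Write $R^{1/2}(Q_k-\theta)=w_kv_k$ with $w_k\ge0$ and $|v_k|=1$, and set $\eta_k=e_k-w_kz_k$. Let $\alpha_k\eta_kG_k$ be the increment of $B(\cdot)$ over the next time interval of length $\alpha_k^2\eta_k^2$. If $\eta_k=0$, take $G_k$ from the reserve. Then $G_k$ is standard normal and independent of the earlier data and of $(e_k,z_k)$. Define

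$$Y_k=R^{1/2}\big[G_k+(z_k-v_k'G_k)v_k\big].$$

These data have the required distribution, and $\eta_k=\psi_k-Y_k'Q_k$. Moreover,

$$R^{-1/2}\phi_k=\eta_kG_k+\big[w_k+\eta_k(z_k-v_k'G_k)\big]v_k.$$

Given $\{e_j,z_j,G_j,\ j<k\}$, the last bracket has mean zero and variance $2\sigma^2+3w_k^2\le3F(Q_k)$. Thus $R^{-1/2}S=B(\tau)+M$, where $\tau=\sum\alpha_k^2\eta_k^2$ is a stopping time with mean $t$, and $E|M|^2\le3t$. Apply Lemma 1 to $f_u$, noting that $m^2\le\delta\le m^2+1$. Q.E.D.

## 6. A Bound Which Does Not Depend on $r$.

From here on the gains in (1.2) are constants $\varepsilon$ and $\mu$. Define

$$d_0(u)=1+\Big(\sqrt{\delta(u)}+C_0\sqrt{\log(\delta(u)+2)}\Big)^2 .$$

Then $d_0\le C(\delta+1)$, and $d_0/\delta\to1$ as $\delta\to\infty$.

**Theorem 3.** *Assume the Gaussian model. Let $u\in H$ and $d>d_0(u)$, and put $\kappa=d/(d-d_0(u))$ and $b=|u-x^*|_R$. If*

$$\varepsilon d<2,\qquad 0<\mu\le\varepsilon(2-\varepsilon d)/4,$$

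*then for every $N\ge1$,*

$$\frac1N\sum_{n=1}^N\big(EF(X_n)-F^*\big)\le\frac{1}{2-(\varepsilon+\mu)d}\left[\mu dF^*+4\kappa b^2+\frac{2|x_0-x^*|^2}{\varepsilon N}+\frac{4\kappa(b^2+|x_0-\theta|_R^2)}{\mu N}\right].\tag{6.1}$$

**Remark.** With $u=x^*$, the misadjustment is at most $\mu d/(2-(\varepsilon+\mu)d)$. Other choices of $u$ cover weights which are only close to a point of small dimension. The length $r$ and the smallest eigenvalue of $R$ enter only through $\delta(u)$.

In the setting of Theorem 1(b), with $R=I$ and $\sigma=0$, take $u=\theta$, $d=2d_0(\theta)$, $\varepsilon=1/d$ and $\mu=\varepsilon/4$. The bound is then $O((\log r)/N)$.

Projected gradient methods which reuse a stored sample are known to be governed by $\delta$ [17]. Among one pass methods, multistage schemes attain sparse or low rank rates up to constants and logarithms [18], [19], and constant gain dual averaging attains a rate of order $r/n$ on general convex sets [20]. Those three papers allow non-Gaussian inputs. I know of no earlier one pass bound for arbitrary convex sets with $\delta$ and the sharp constant.

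**Proof.** Put $\rho=1-\mu$, $\Delta_n=X_{n+1}-X_n$ and $V_n=-\Lambda_{n+1}-\Delta_n/\varepsilon$, with $X_{-1}=x_0$. Then $V_{-1}=0$, and (1.2) gives

$$V_n=\rho V_{n-1}+\mu\gamma_n(Q_n),\qquad X_{n+1}=\Pi_H(X_n-\varepsilon V_n).\tag{6.2}$$

Let $\zeta_n=R(X_n-\theta)-V_n$ and $\Gamma=\varepsilon^{-1}I-R$. Since $d>2$, we have $\varepsilon<1$ and $\Gamma>0$. With $\phi_n$ as in Lemma 2, $E_n\phi_n=0$ and

$$\zeta_n=\rho\zeta_{n-1}+\mu\phi_n,\qquad \zeta_n=\Gamma\Delta_n+R(X_{n+1}-\theta)+\Lambda_{n+1}.\tag{6.3}$$

All second moments are finite, by induction. With $D_n=X_n-x^*$, define

$$a_n=EF(X_n)-F^*,\quad p_n=E|D_n|_R^2,\quad k_n=E|D_n|_\Gamma^2,\quad s_n=E|\Delta_n|_R^2,\quad c_n=E\zeta_n'D_{n+1}.$$

Note that $p_n\le a_n$ and $c_{-1}=(a_0+p_0)/2\ge0$. The first equation of (6.3) gives $E\zeta_n'\Delta_n=c_n-\rho c_{n-1}$.

Take the inner product of the second equation with $D_{n+1}$, and then with $\Delta_n$. The term in $\Lambda_{n+1}$ is nonnegative both times. Using $R\le I$ in the second case, we get

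$$k_{n+1}-k_n+a_{n+1}+p_{n+1}\le2c_n,\tag{6.4}$$

$$s_n/h+a_{n+1}-a_n\le2(c_n-\rho c_{n-1}),\qquad h=\varepsilon/(2-\varepsilon).\tag{6.5}$$

By (2.2),

$$\mu^2EF(Q_{n+1})=\mu^2F^*+\mu(a_{n+1}-\rho a_n)+\rho s_n.\tag{6.6}$$

*A bound for $c_n$.* Let $I_0=|x_0-\theta|_R^2$, $d_0=d_0(u)$, and

$$t_n=\mu^2\sum_{k=0}^n\rho^{2(n-k)}EF(Q_k),\qquad \tau_n=t_n+\rho^{2n+2}\frac{2I_0}{d-d_0}.$$

We have $\zeta_n=\rho^{n+1}R(x_0-\theta)+S_n$, where $S_n=\mu\sum_{k\le n}\rho^{n-k}\phi_k$. Since $ES_n=0$ and $X_{n+1}\in H$,

$$ES_n'D_{n+1}=ES_n'(X_{n+1}-u)\le E\big[f_u(R^{-1/2}S_n)\,|X_{n+1}-u|_R\big].$$

Write $p=p_{n+1}$, $d_1=d-1$ and $\beta=2\kappa b^2$. Lemma 2 and the Schwarz inequality give

$$\begin{aligned}c_n&\le\sqrt{(d_0-1)t_n}\,(\sqrt p+b)+\rho^{n+1}\sqrt{I_0p}\\&\le\sqrt{\tau_n}\,\big[(d_0-1)(\sqrt p+b)^2+\tfrac12(d-d_0)p\big]^{1/2}\le\sqrt{d_1\tau_n(p+\beta)}.\end{aligned}\tag{6.7}$$

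*Summation.* Put $\mathcal T=\sum_{n=0}^{N-1}\tau_n$ and $U=d_1\mathcal T+N\beta+k_0$. By (6.7), $2c_n\le d_1\tau_n+p_{n+1}+\beta$. Together with (6.4) and $p_n\le a_n$, this gives

$$\sum_{n=1}^Na_n\le U,\qquad\sum_{n=0}^{N-1}c_n\le U.\tag{6.8}$$

Summing (6.5), and using $a_0\le I_0$,

$$\sum_{n=0}^{N-1}s_n\le h\,(2\mu U+2\rho c_{N-1}-a_N+I_0).$$

Next, $\tau_{n+1}=\rho^2\tau_n+\mu^2EF(Q_{n+1})$. Since $F\ge\sigma^2$, we have $\tau_N-\tau_0\ge\rho^2\tau_{N-1}-\tau_{-1}-\mu^2I_0$. Summing (6.6) therefore gives

$$\mu(2-\mu)\mathcal T\le\mu^2(NF^*+U)+2h\mu U+(h+\mu^2)I_0+\tau_{-1}+\big[(\mu-h)a_N+2h\rho c_{N-1}-\rho^2\tau_{N-1}\big].\tag{6.9}$$

The hypotheses imply $\mu\le\frac12$ and $(\varepsilon+\mu)d<2$, so $d_1/(2-\varepsilon-\mu)\le d/2$. Consequently

$$hd_1\le\frac{2hd_1}{2-\mu}\le\frac{\varepsilon d}2<1,\qquad\frac{d_1}{2-\mu}\le\frac d2,\qquad\mu\le h(1-hd_1).$$

By (6.7), the bracket in (6.9) is at most $(\mu-h)a_N+h^2d_1(a_N+\beta)\le h\beta$. Multiply (6.9) by $d_1/(\mu(2-\mu))$ to obtain

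$$U-N\beta-k_0\le\frac d2\big[\mu NF^*+(\varepsilon+\mu)U\big]+\frac{\beta/2+(1+\kappa)I_0}{\mu}.$$

Solve for $U$, and use (6.8), $\kappa\ge1$ and $k_0\le|x_0-x^*|^2/\varepsilon$. Q.E.D.

## 7. The Stability Limit as $\delta\to\infty$.

**Theorem 4.** *Consider a sequence of Gaussian models with $R=I$ and $\sigma>0$, in which $H-\theta$ is a closed convex cone. Put $\delta=\delta(\theta)$. Suppose that*

$$r/\delta^2\to0,\qquad \mu/\varepsilon\to0,\qquad\varepsilon\delta\to L\in(0,\infty).$$

*If $L<2$, then*

$$J=(1+o(1))\,\frac{\mu\delta\sigma^2}{2-L}.$$

*If $L>2$, then $J=\infty$ for all but finitely many members of the sequence.*

**Remark.** Without constraints, the limit for white inputs is $\varepsilon(r+2)=2$ [21]. Here $r$ is replaced by $\delta$. The same number is the threshold sample size for noiseless recovery by convex programming [9]. With noise, constrained least squares on $N\gg\delta$ samples has error close to $\sigma^2\delta/N$ [22]. So for small $L$, the filter has the accuracy of that estimate on $2/\mu$ samples.

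**Proof.** Note that $\delta\to\infty$ and $\varepsilon\to0$. For $L<2$, the upper bound follows from Theorem 3 with $u=\theta$ and $d=d_0(\theta)+1$.

For the lower bound, take a model with $J<\infty$, and keep the notation of Section 6. A direct computation gives

$$E_n|\phi_n|^2=r\sigma^2+(r+1)|Q_n-\theta|^2\le(r+1)F(Q_n).\tag{7.1}$$

By (1.2), (6.3) and (7.1), the sequence $t_n$ and the second moments of $X_n,Q_n,\zeta_n,V_n,\Lambda_n$ have bounded time averages. Choose $N\to\infty$ along a subsequence on which these quantities are bounded at times $N-2,\dots,N+1$, and on which all the time averages below converge. Denote their limits by bars. The limits are unchanged by a unit shift of the index, and $\bar a\le J$.

Now $\Gamma$ is the scalar $\varepsilon^{-1}-1$. The vector $\Lambda_{n+1}$ lies in the polar cone and is orthogonal to $D_{n+1}$. Put $\nu_n=E\Lambda_{n+1}'\Delta_n\ge0$. Averaging the computations which led to (6.4), (6.5) and (6.6), with no terms dropped, gives

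$$\bar c=\bar a+\tfrac12\Gamma\bar s,\qquad\mu\bar c=(\Gamma+\tfrac12)\bar s+\bar\nu,\qquad\mu(2-\mu)\bar t=\mu^2(\sigma^2+\bar a)+\rho\bar s.\tag{7.2}$$

The first two relations imply $\bar a\le\bar c\le2\bar a$ and $\Gamma^2\bar s\le2(\mu/\varepsilon)\bar a$.

By (6.3), $D_{n+1}$ is the projection of $\zeta_n-\Gamma\Delta_n$ onto the cone. Hence $f_\theta(\zeta_n)\le|D_{n+1}|+\Gamma|\Delta_n|$. The lower bound in Lemma 2 then gives

$$\bar a\ge(1-o(1))\,\delta\,\bar t.\tag{7.3}$$

It remains to show that $\bar\nu$ is negligible. Put $y_n=V_n-V_{n-1}=\Delta_{n-1}+\mu\zeta_{n-1}-\mu\phi_n$. Since $\Lambda_n'\Delta_n\le0$,

$$\begin{aligned}\Lambda_{n+1}'\Delta_n\le(\Lambda_{n+1}-\Lambda_n)'\Delta_n&=-y_n'\Delta_n-\varepsilon^{-1}(\Delta_n-\Delta_{n-1})'\Delta_n\\&\le-y_n'\Delta_{n-1}+\frac\varepsilon2|y_n|^2-\frac{|\Delta_n|^2-|\Delta_{n-1}|^2}{2\varepsilon}.\end{aligned}$$

The average of $Ey_n'\Delta_{n-1}$ is $\bar s+\mu^2\bar c\ge\bar s$. The average of $E|\zeta_n|^2$ is at most that of $E|\phi_n|^2$, and the average of $\mu^2EF(Q_n)$ is at most $2\mu\bar t$. So, by (7.1), the average of $E|y_n|^2$ is at most $2\bar s+6(r+1)\mu\bar t$. Therefore

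$$\bar\nu\le3\varepsilon(r+1)\mu\bar t=o(1)\,\mu\delta\bar t,$$

where we used $r/\delta^2\to0$.

The second relation of (7.2), with (7.3), now gives $\bar s\ge(1-o(1))\varepsilon\mu\delta\bar t$. Substituting in the third,

$$(2-L+o(1))\,\bar t\ge\mu\sigma^2>0 .$$

For $L>2$ this is eventually impossible. For $L<2$, together with (7.3), it is the required lower bound. Q.E.D.
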